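# Convexification and Concavification of Nonsmooth Monotone Functions and of Monotone Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which strictly monotone functions on a compact box can be made convex by a coordinatewise homeomorphism, the convex function being required to extend, strictly monotone, to a neighbourhood of the new box. No regularity is assumed. In coordinates read off from the edges of the box, the function must have slopes bounded above and away from zero, and must become convex when a separable convex Lipschitz function is added. The last condition is equivalent to an inequality between function values. For increasing polynomials on an open, possibly unbounded box, we prove that convexification, concavification and convexification in each variable separately are all equivalent to one Harnack-type condition, which is decidable for rational data. Both criteria apply to finite families, and hence to constrained monotone programs.

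**Key words:** Concave minimization, Convexification, Global optimization, Monotone programming, Nonsmooth function, Reliability polynomial

## 1. Introduction

The problems studied here have the form

$$\min f(x)\quad\text{s.t. } g_j(x)\le b_j,\ j=1,\dots,m,\quad x\in X, \tag{1.1}$$

where $X\subset R^n$ is a box and $f$ and the $g_j$ are monotone in each variable. Such a problem may have many local solutions. A substitution $x=t(y)=(t_1(y_1),\dots,t_n(y_n))$ maps boxes to boxes and can sometimes turn (1.1) into a concave minimization or reverse convex problem, for which global algorithms are available [10].

Particular substitutions were introduced in [4, 8] and unified by Wu, Bai and Zhang [12]. For increasing functions, their main result [12, Theorem 2.1] says that if $h$ is $C^2$ on a compact set and $\partial_ih\ge\eta>0$ for all $i$, then $h\circ t$ is convex on convex subsets of its domain once all the ratios $t_i''/(t_i')^2$ are large enough. Sun, Luo and Li [7] extended the method to a class of semismooth monotone functions. Sufficient conditions for some non-monotone problems were given in [5, 13]. Convexity with respect to an arbitrary connection, a different problem, is studied in [11].

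These convexification theorems give sufficient conditions. On a compact box, $C^2$ substitutions of the kind used in [12] can reach only weakly convex functions, that is, functions made convex by adding a multiple of $|x|^2$ (Corollary 2.2). This excludes every concave kink. The lower bound on the derivatives also excludes most reliability polynomials on the full unit cube.

Our purpose is to replace these hypotheses by necessary and sufficient ones. Theorem 2.1 shows that, for a function with slopes between two positive constants, a separable change of variables and a separable additive perturbation have the same convexifying effect, up to sharp constants. Theorem 2.2 then characterizes the convexifiable functions on a compact box (Definition 2.2) among all strictly increasing functions. Theorem 3.1 characterizes the increasing polynomials that can be convexified on a whole open box, with neither compactness nor derivative bounds.

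Separable additive perturbations are familiar from the $\alpha$BB method and its refinements [1, 2, 6], and Zlobec [14] characterized weak convexity by midpoint differences. Our quantity $V$ below is an analogue of his test for arbitrary separable perturbations. To our knowledge, the comparison of the additive and compositional methods and the two characterizations are new.

Section 2 treats nonsmooth functions and Section 3 treats polynomials. Section 4 returns to problem (1.1), and Section 5 gives examples.

## 2. Convexification (Concavification) of Nonsmooth Monotone Functions

A box is a product of nondegenerate intervals. Since a variable may be replaced by its negative, we consider only functions that are increasing (that is, nondecreasing) in every variable. Statements about concavification follow by passing to $-h(-x)$.

**DEFINITION 2.1.** A function has *slopes in* $[\eta,L]$ on a box if all its difference quotients in the coordinate directions lie in $[\eta,L]$. We always assume $0<\eta\le L<\infty$.

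**DEFINITION 2.2.** A *separable homeomorphism* is a map $s(x)=(s_1(x_1),\dots,s_n(x_n))$ with each $s_i$ continuous and strictly increasing. Functions $h_0,\dots,h_m$ on a compact box $X$ are *convexifiable* if, for one such $s$, we have $h_j=G_j\circ s$, where each $G_j$ is convex and strictly increasing on an open box containing $s(X)$.

Requiring the $s_i$ to increase is no restriction, since reflections preserve convexity. If $h$ is strictly increasing on an open box and $h\circ s^{-1}$ is convex, then $h$ is convexifiable on every compact sub-box.

**DEFINITION 2.3.** Let $\theta=(\theta_1,\dots,\theta_n)$ consist of nondecreasing real functions on the sides of a box. Using arbitrary primitives, put

$$\Theta(x)=\sum_i\int^{x_i}\theta_i(r)\,dr,\qquad s^\theta_i(x_i)=\int^{x_i}e^{-\theta_i(r)}\,dr .$$

We call the convex function $\Theta$ a *potential*. On $\prod[l_i,u_i]$ we write $\operatorname{osc}\theta=\sum_i(\theta_i(u_i)-\theta_i(l_i))$.

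**DEFINITION 2.4.** For points $a,b$ with midpoint $c$, let

$$\delta F(a,b)=2F(c)-F(a)-F(b),\qquad \Lambda_i(a,b;r)=\left(\tfrac12|a_i-b_i|-|r-c_i|\right)_+ .$$

For $F$ on a compact box, $V(F)$ is the least $C\in[0,\infty)$ such that

$$\sum_k\lambda_k\,\delta F(a^k,b^k)\le C\max_{i,r}\sum_k\lambda_k\Lambda_i(a^k,b^k;r) \tag{2.1}$$

for all finite families of pairs $(a^k,b^k)$ in the box and weights $\lambda_k\ge0$. If there is no such $C$, then $V(F)=\infty$.

**THEOREM 2.1.** *Let $h$ have slopes in $[\eta,L]$ on a box $X$, not necessarily compact, let $\theta$ be as in Definition 2.3, and let $s=s^\theta$.*

(i) *If $h+\eta\Theta$ is convex, then $h\circ s^{-1}$ is convex.*

(ii) *If $h\circ s^{-1}$ is convex, then $h+L\Theta$ is convex.*

*Proof.* Let $Z$ be the set of interior points $z$ at which $h$ is differentiable and each $\theta_i$ is continuous at $z_i$. By Rademacher's theorem, $Z$ is dense. For $z\in Z$ put

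$$\gamma_i=\partial_ih(z)\in[\eta,L],\qquad \Delta_i(r)=\theta_i(r)-\theta_i(z_i).$$

A continuous function on a box is convex if and only if it lies above its tangent planes at a dense set of interior points of differentiability. Hence $h+c\Theta$ is convex if and only if, for all $z\in Z$,

$$h(x)-h(z)\ge\sum_i\int_{z_i}^{x_i}k_i(r)\,dr\qquad\text{for all }x\in X, \tag{2.2}$$

with $k_i=\gamma_i-c\Delta_i$. Likewise, $h\circ s^{-1}$ is convex if and only if (2.2) holds for all $z\in Z$ with $k_i=\gamma_ie^{-\Delta_i}$.

Write $[k]=\min\{L,\max\{\eta,k\}\}$. We claim that if (2.2) holds with nonincreasing $k_i$ such that $k_i(z_i)\in[\eta,L]$, then it holds with $[k_i]$ in place of $k_i$.

Given $x$, let $\tilde x_i$ be the point nearest to $x_i$ in the closure of the interval $\{r:\eta\le k_i(r)\le L\}$. Strictly between $z_i$ and $\tilde x_i$ we have $[k_i]=k_i$. Strictly between $\tilde x_i$ and $x_i$, the function $[k_i]$ equals $\eta$ if $x_i>\tilde x_i$, and $L$ if $x_i<\tilde x_i$. The slope bounds give

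$$h(x)-h(\tilde x)\ge\sum_i\big(\eta(x_i-\tilde x_i)_+-L(\tilde x_i-x_i)_+\big)=\sum_i\int_{\tilde x_i}^{x_i}[k_i](r)\,dr .$$

Adding (2.2) at $\tilde x$ proves the claim.

Next, for $\gamma\in[\eta,L]$ we have

$$[\gamma-\eta\Delta]\ge\gamma e^{-\Delta},\qquad [\gamma e^{-\Delta}]\ge\gamma-L\Delta\qquad(\Delta\ge0), \tag{2.3}$$

$$[\gamma-\eta\Delta]\le\gamma e^{-\Delta},\qquad [\gamma e^{-\Delta}]\le\gamma-L\Delta\qquad(\Delta\le0). \tag{2.4}$$

The first inequality in (2.3) is clear if $\gamma e^{-\Delta}\le\eta$. Otherwise $\gamma e^{-\Delta}=\gamma-\int_0^\Delta\gamma e^{-u}du\le\gamma-\eta\Delta$. The second in (2.3) and the first in (2.4) follow from $e^{-\Delta}\ge1-\Delta$. The second in (2.4) holds because $u\mapsto\min\{L,\gamma e^u\}$ is $L$-Lipschitz.

Now $\Delta_i\ge0$ to the right of $z_i$ and $\Delta_i\le0$ to its left, where the integral in (2.2) has reversed orientation. The claim and the first inequalities in (2.3) and (2.4) therefore give (i). The claim and the second inequalities give (ii). □

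**REMARK 2.1.** Neither constant can be improved. Take $n=1$ and $\theta(r)=r$, so that a smooth $h\circ s^{-1}$ is convex exactly when $h''+h'\ge0$. A function with $h''=-c$ and $\min h'=\eta$ shows that $\eta$ cannot be replaced by any $c>\eta$. A function with $h'=e^{-r}$ and $\max h'=L$ shows that $L$ cannot be lowered.

**COROLLARY 2.1.** *Let $h_0,\dots,h_m$ have slopes in $[\eta,L]$ on a compact box $X$, and let every $h_j+\Theta$ be convex. Then the family is convexifiable by $s=s^{p\theta}$ for every $p\ge1/\eta$.*

*Proof.* The function $h_j+\eta p\Theta$ is convex, so $G_j=h_j\circ s^{-1}$ is convex by Theorem 2.1. Since $\theta$ is bounded, $G_j$ has slopes in some $[\eta',L']$. The supremum of its tangent planes at interior points of differentiability is a convex extension to $R^n$ with slopes in $[\eta',L']$. □

**COROLLARY 2.2.** *Let $h$ have slopes in $[\eta,L]$ on a compact box $X$. Let $t$ be a separable $C^2$ diffeomorphism onto $X$ with $a_i=t_i''/(t_i')^2\ge0$. If $h+\frac M2|x|^2$ is convex and all $a_i\ge M/\eta$, then $h\circ t$ is convex. Conversely, if $h\circ t$ is convex, then $h+\frac M2|x|^2$ is convex for $M=L\max_i\max a_i$.*

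*Proof.* We may assume that the $t_i$ increase. Then $t^{-1}=s^\theta$, where $\theta_i=-\log(t_i^{-1})'$ has derivative $a_i\circ t_i^{-1}$. In the first case $\eta\Theta-\frac M2|x|^2$ is convex, and in the second case $\frac M2|x|^2-L\Theta$ is convex. Apply Theorem 2.1. □

**REMARK 2.2.** Applied on small boxes around the points of a compact set, Corollary 2.2 yields [12, Theorem 2.1]. The condition $a_{i,p}\to\infty$ imposed there on a family $t_p$ must be read as uniform convergence, which is what the proof in [12] uses. Pointwise convergence is not enough: for $h(x)=2x-x^2/2$ on $[0,1]$ and $a_p(x)=p\min\{1,|px-1|\}$, convexity fails at $x=1/p$.

The next lemma, proved by a standard separation argument, expresses the existence of a potential through function values.

**LEMMA 2.1.** *For $F$ continuous on a compact box, $V(F)$ is the minimum of $\operatorname{osc}\theta$ over all $\theta$ such that $F+\Theta$ is convex. It is infinite if there is no such $\theta$.*

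*Proof.* Up to an affine function, a potential has the form $\sum_i\int(x_i-r)_+\,d\mu_i(r)$, with nonnegative measures $\mu_i$ of total mass at most $\operatorname{osc}\theta$. Conversely, any finite nonnegative $\mu_i$ on the sides of the box define a potential whose oscillation is at most their total mass. Midpoint convexity of $F+\Theta$, which is equivalent to convexity, reads

$$\delta F(a,b)\le\sum_i\int\Lambda_i(a,b;r)\,d\mu_i(r)\qquad\text{for all }a,b. \tag{2.5}$$

Thus (2.5) implies (2.1) with $C=\operatorname{osc}\theta$.

Now let $C=V(F)<\infty$. Let $\mathcal M$ be the weak* compact convex set of tuples $(\mu_i)$ of nonnegative measures of total mass at most $C$. Fix pairs $(a^k,b^k)$, $k=1,\dots,N$. As $\mu$ ranges over $\mathcal M$, the vectors

$$\Big(\sum_i\int\Lambda_i(a^k,b^k;r)\,d\mu_i(r)-\delta F(a^k,b^k)\Big)_{k=1}^N$$

form a compact convex set. If it missed $R^N_+$, strict separation would give weights $\lambda_k\ge0$ violating (2.1). So any finitely many of the closed conditions (2.5) can be met in $\mathcal M$. By compactness, all of them can. □

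For a strictly increasing function $h_0$ on $X=\prod[l_i,u_i]$, define the *edge coordinates*

$$\varphi_i(r)=h_0(l_1,\dots,l_{i-1},r,l_{i+1},\dots,l_n).$$

When the $\varphi_i$ are continuous, $\varphi$ is a separable homeomorphism, and we write $\hat h=h\circ\varphi^{-1}$. The *distortion* $D(s)$ of a separable homeomorphism is the product over $i$ of the ratios of the supremum to the infimum of the difference quotients of $s_i\circ\varphi_i^{-1}$.

**THEOREM 2.2.** *Let $h_0,\dots,h_m$ be arbitrary strictly increasing functions on a compact box $X$. The following are equivalent.*

(a) *The family is convexifiable.*

(b) *The $\varphi_i$ are continuous, all $\hat h_j$ have slopes in some $[\eta,L]$, and all $V(\hat h_j)$ are finite.*

(c) *The $\varphi_i$ are continuous, all $\hat h_j$ have slopes in some $[\eta,L]$, and there is a potential $\Theta$ on $\varphi(X)$ such that all $\hat h_j+\Theta$ are convex.*

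*Under* (c)*, the map $s^{p\theta}\circ\varphi$ convexifies the family for every $p\ge1/\eta$. If moreover $m=0$, the infimum $D^*$ of the distortions of all convexifying maps satisfies*

$$V(\hat h_0)/L\le\log D^*\le V(\hat h_0)/\eta. \tag{2.6}$$

*Proof.* Conditions (b) and (c) are equivalent by Lemma 2.1, since a sum of potentials is a potential. Corollary 2.1 shows that (c) implies (a), with the stated map. Taking $p=1/\eta$ and a minimizing $\theta$ in Lemma 2.1 gives the upper bound in (2.6).

Assume (a), with $h_j=G_j\circ s$ and $Y=s(X)$. All $G_j$ have slopes in some $[\eta_0,L_0]$ on $Y$. Indeed, they are Lipschitz on $Y$. By convexity, their slopes in the direction $e_i$ are at least

$$\min_{y\in Y}\big(G_j(y)-G_j(y-\varepsilon e_i)\big)/\varepsilon>0$$

for a small fixed $\varepsilon>0$.

Let $\psi_i$ be the restriction of $G_0$ to the $i$th edge of $Y$ through $s(l)$. Then $\varphi_i=\psi_i\circ s_i$ is continuous, and $\sigma_i=s_i\circ\varphi_i^{-1}=\psi_i^{-1}$ is concave with slopes in $[1/L_0,1/\eta_0]$. Put $\theta_i=-\log\sigma_i'$, using the right derivative, and the left derivative at the right endpoint. Then $\theta_i$ is nondecreasing and bounded, $\sigma=s^\theta$, and $\operatorname{osc}\theta=\log D(s)$.

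The function $\hat h_j=G_j\circ\sigma$ has slopes in $[\eta_0/L_0,L_0/\eta_0]$, and $\hat h_j\circ\sigma^{-1}$ is convex. By Theorem 2.1(ii), $\hat h_j+L\Theta$ is convex for any upper bound $L$ on these slopes. This proves (c). By Lemma 2.1 it also gives $V(\hat h_0)\le L\log D(s)$, the lower bound in (2.6). □

**COROLLARY 2.3.** *Let $h$ have slopes in $[\eta,L]$ on a compact box subdivided face to face into finitely many polytopes, on each of which $h$ agrees with a $C^2$ function. Call a common facet a concave crease if the normal derivative of $h$ jumps downward somewhere on it. Then $h$ is convexifiable if and only if every concave crease is orthogonal to a coordinate axis.*

*Proof.* Suppose the condition holds. Let $M$ bound the norms of the Hessians and let $J$ bound the jumps. Set $\theta_i(r)=Mr+JN_i(r)$, where $N_i(r)$ counts the values $\rho\le r$ such that $\{x_i=\rho\}$ contains a concave crease.

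A generic segment crosses facets transversally and one at a time. Along it, $h+\Theta$ is piecewise $C^2$ with nonnegative second derivative. If the segment has direction $d$, a downward jump of the derivative of $h$ occurs only on a crease orthogonal to some $e_i$. It has size at most $J|d_i|$ and is offset by the jump for $\Theta$. Thus $h+\Theta$ is convex along generic segments, and by continuity along all segments. Apply Corollary 2.1.

Conversely, let $\hat h+\Theta$ be convex as in Theorem 2.2, and suppose that a concave crease has a normal $\nu$ not parallel to an axis. The jump is negative on a relatively open part of the crease, and countably many hyperplanes $\{x_i=\rho\}$ cannot cover that part. So it contains an interior point $x$ of the box at which each $\varphi_i$ is locally $C^1$ and each $\theta_i$ is continuous at $\varphi_i(x_i)$. There $h'(x;\nu)+h'(x;-\nu)<0$. Since $\Theta$ and $\varphi^{-1}$ are differentiable at $\varphi(x)$, the function $\hat h+\Theta$ satisfies the same inequality in the direction $\varphi'(x)\nu$. This contradicts convexity. □

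For instance, the multilinear interpolant of any strictly increasing table on a finite grid is convexifiable, whereas $x_1+x_2+\min\{x_1,x_2\}$ on $[0,1]^2$ is not.

By Corollary 2.2, a Lipschitz gradient is sufficient for convexification when the slopes lie in $[\eta,L]$. No weaker modulus of continuity is.

**COROLLARY 2.4.** *Let $n\ge2$. Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\to0$. There is $h\in C^1(R^n)$, with slopes in $[\frac12,\frac32]$ and with $\nabla h$ of modulus of continuity $\omega$, such that $h\circ s^{-1}$ is not convex for any separable homeomorphism $s$ on $(0,1)^n$.*

*Proof.* For $j\ge3$ choose $0<\rho_j\le2^{-j}$ with $\omega(\rho_j)\ge2^j\rho_j$, and list it $\lfloor2^{-j}/\rho_j\rfloor$ times. This gives a sequence $r_k$ with $\sum r_k\le\frac14$ and $\sum\omega(r_k)=\infty$. Choose nonoverlapping intervals $[c_k-r_k,c_k+r_k]\subset[\frac14,\frac34]$, and put $z^k=(c_k,\dots,c_k)$. With $\beta$ smooth, supported in the open unit ball and $\beta(0)=1$, let

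$$h(x)=\sum_ix_i+\varepsilon\sum_kr_k\,\omega(r_k)\,\beta\big((x-z^k)/r_k\big).$$

The summands have disjoint supports. Their gradients are $O(\omega(r_k))$ and have moduli $O(\omega(r_k)\min\{1,r/r_k\})=O(\omega(r))$. So $h$ has the required regularity and slopes for small $\varepsilon>0$.

On $[\frac18,\frac78]^n$ the edge coordinates of $h$ are translations. Take the pairs $z^k\pm r_ke_1$, $k\le N$, with weights $1/r_k$. The maximum on the right of (2.1) is $1$, and the left side is $2\varepsilon\sum_{k\le N}\omega(r_k)$. Hence $V(\hat h)=\infty$, and Theorem 2.2 applies. □

**REMARK 2.3.** Smooth range transformations, as used in [4, 8, 12], do not enlarge the class. Suppose $T\circ h=G\circ s$ as in Definition 2.2, where $T$ is $C^2$ and $T'>0$ near $h(X)$. Put $S=T^{-1}$. For $y,z\in s(X)$ and $v\in\partial G(z)$, Taylor's formula gives

$$S(G(y))\ge S(G(z))+S'(G(z))\,v\cdot(y-z)-C|y-z|^2 .$$

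So $S\circ G$ is weakly convex, and its slopes lie between positive constants. By Corollary 2.1, $h$ itself is convexifiable.

## 3. Convexification (Concavification) of Monotone Polynomials

Let $U=U_1\times\dots\times U_n$ be an open box, possibly unbounded, and let $\mathcal H$ be a finite family of polynomials that are increasing on $U$. For fixed $i$, write $x=(x_i,x')$ and $U=U_i\times U'$.

Regard each $\partial_ih$, $h\in\mathcal H$, as a polynomial in $x'$ with coefficients in $R[x_i]$. Let $w_i$ be a greatest common divisor of all these coefficients, with $w_i=1$ if they all vanish. Then

$$\partial_ih(x)=w_i(x_i)\,q_i^h(x),$$

where $q_i^h$ is a polynomial. Unless all $\partial_ih$ vanish identically,

$$\text{for each }r\in U_i\text{ there are }h\in\mathcal H,\ x'\in U'\text{ with }q_i^h(r,x')\ne0. \tag{3.1}$$

Since $\partial_ih\ge0$, it follows that $w_i$ does not change sign on $U_i$. We take $w_i\ge0$ there, so that $q_i^h\ge0$ on $U$.

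**THEOREM 3.1.** *The following are equivalent.*

(a) *For some separable homeomorphism $s$ on $U$, all $h\circ s^{-1}$, $h\in\mathcal H$, are convex.*

(b) *For some such $s$, they are all concave.*

(c) *For some such $s$, they are all convex in each variable separately.*

(d) *For each $i$ and each compact interval $K\subset U_i$ there is $C$ such that*

$$q_i^h(r,x')\le C\,q_i^h(\tilde r,x')\qquad(r,\tilde r\in K,\ x'\in U',\ h\in\mathcal H). \tag{3.2}$$

*Under* (d) *there are positive continuous functions $\kappa_i$ on $U_i$ such that the map given by*

$$s_{i,p}'(r)=w_i(r)\exp\Big(-p\int^r\kappa_i\Big) \tag{3.3}$$

*makes every $h\in\mathcal H$ convex for $p\ge n$ and concave for $p\le-n$.*

Condition (d) compares values only along coordinate lines. The main step is to show that it also controls the mixed derivatives.

**LEMMA 3.1.** *Assume* (d)*. Let $i\ne j$, and let $K_i\subset U_i$ and $K_j\subset U_j$ be compact intervals. There is $C$ such that, for all $h\in\mathcal H$ and all $x\in U$ with $x_i\in K_i$ and $x_j\in K_j$,*

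$$(\partial_i\partial_jh)^2\le C\,\partial_ih\,\partial_jh .$$

*Proof.* Take $(i,j)=(1,2)$, fix $h$ and the remaining variables, and call the resulting polynomial $P(u,v)$. Constants below do not depend on the fixed variables.

We have $P_u=w_1(u)q_1$ and $P_v=w_2(v)q_2$. The polynomial $P_{uv}$ is divisible by $w_1(u)$ and by $w_2(v)$, which are coprime in $R[u,v]$. Hence there is a polynomial $\rho$ with

$$P_{uv}=w_1w_2\rho,\qquad \partial_vq_1=w_2\rho,\qquad\partial_uq_2=w_1\rho .$$

Choose $0<\delta\le1$ such that the closed $\delta$-neighbourhoods $K_1',K_2'$ of $K_1,K_2$ lie in $U_1,U_2$. Let $N$ be the maximum of $|\rho|+|\rho_u|+|\rho_v|$ on $K_1'\times K_2'$. Fix $z=(u,v)\in K_1\times K_2$ and put $R=|\rho(z)|$. We may assume $R>0$.

We first prove that

$$N\le C\big(q_1(z)+q_2(z)\big). \tag{3.4}$$

Since $P$ is increasing, its oscillation on the square $Q=[u-\delta,u]\times[v,v+\delta]$ equals

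$$P(u,v+\delta)-P(u-\delta,v)=\int_{u-\delta}^uw_1(r)q_1(r,v)\,dr+\int_v^{v+\delta}w_2(r)q_2(u,r)\,dr .$$

By (3.2), this is at most $C(q_1(z)+q_2(z))$. On polynomials of bounded degree modulo constants, the oscillation on $Q$ is a norm. It is equivalent to the coefficient norm, uniformly for $z$ in a compact set. Since $\rho$ depends linearly on $P$ and is unaffected by constants, (3.4) follows.

Next we prove a weighted form of Glaeser's inequality [3]:

$$w_2(v)R^2\le CNq_1(z),\qquad w_1(u)R^2\le CNq_2(z). \tag{3.5}$$

Let $\tau=\delta R/(2N)\le\delta/2$. On $\{u\}\times[v-\tau,v+\tau]$, the polynomial $\rho$ has constant sign and $|\rho|\ge R/2$. Let $I=[v-\tau,v]$ if $\rho(z)>0$, and $I=[v,v+\tau]$ otherwise. Since $q_1\ge0$ at the other end of $I$,

$$q_1(z)\ge\frac R2\int_Iw_2\ge cR\tau\,w_2(v).$$

The last step uses $\int_I|w|\ge c|I|\max_I|w|$ for polynomials of bounded degree, which follows from equivalence of norms and scaling. This proves the first inequality in (3.5), and the second is symmetric.

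By symmetry, assume $q_1(z)\le q_2(z)$. Then (3.4) gives $N\le Cq_2(z)$, and (3.5) gives $w_2R^2\le Cq_1q_2$ at $z$. Therefore

$$P_{uv}^2=w_1^2w_2^2R^2\le Cw_1(w_1q_1)(w_2q_2)\le C'P_uP_v .\qquad\square$$

*Proof of Theorem 3.1.* Clearly (a) implies (c). Assume (b) or (c), and fix $i$ for which some $\partial_ih$ is nonzero; for other $i$, (3.2) is trivial. In the finite-dimensional space of univariate polynomials of bounded degree, let $\mathcal P$ be the closure of

$$\{\lambda q_i^h(\cdot,x'):\lambda\ge0,\ h\in\mathcal H,\ x'\in U'\}.$$

For a nonzero $P\in\mathcal P$, let $I_P$ be a primitive of $w_iP$. It is strictly increasing on $U_i$. By passage to the limit, $I_P\circ s_i^{-1}$ is convex in case (c) and concave in case (b).

A strictly increasing convex or concave function on an open interval is bi-Lipschitz on compact subintervals. So, on each compact interval, the increments of $I_P$ are comparable to those of $s_i$. For any two nonzero $P,\tilde P\in\mathcal P$, the functions $w_iP$ and $w_i\tilde P$ are therefore comparable on compact intervals. By continuity, so are $P$ and $\tilde P$.

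Thus all nonzero members of $\mathcal P$ have the same zeros in $U_i$, and by (3.1) they have none. The set $\{P\in\mathcal P:\max_KP=1\}$ is compact, and $\min_KP$ is continuous and positive on it. This proves (d).

Now assume (d). Equivalence of norms and (3.2) give, for $x_i\in K$,

$$|\partial_iq_i^h(x)|\le C\max_Kq_i^h(\cdot,x')\le C'q_i^h(x).$$

Exhaust each $U_i$ by increasing compact intervals $K_i^k$, $k\ge1$, with $K_i^0=\emptyset$, so that every compact subset of $U_i$ lies in one of them. Let $C_k\ge1$ serve in this estimate and in Lemma 3.1 for all the intervals with index $k$. Choose continuous $\kappa_i$ with $\kappa_i\ge C_k$ on $K_i^k\setminus K_i^{k-1}$. Then, on all of $U$,

$$|\partial_iq_i^h|\le\kappa_i(x_i)\,q_i^h,\qquad(\partial_i\partial_jh)^2\le\kappa_i(x_i)\kappa_j(x_j)\,\partial_ih\,\partial_jh\quad(i\ne j). \tag{3.6}$$

Define $s$ by (3.3). It is a separable homeomorphism, because each $w_i$ has finitely many zeros. Let $G=h\circ s^{-1}$. Where no $w_i(x_i)$ vanishes, $G$ is $C^2$. As in [12], the chain rule shows that its Hessian is congruent to

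$$A=\nabla^2h-\operatorname{diag}\big(\partial_ih\cdot s_i''/s_i'\big). \tag{3.7}$$

Here $A_{ii}=w_i\partial_iq_i^h+p\kappa_i\partial_ih$ and $A_{ij}=\partial_i\partial_jh$. By (3.6),

$$2|A_{ij}d_id_j|\le\kappa_i\partial_ih\,d_i^2+\kappa_j\partial_jh\,d_j^2 .$$

Summing over pairs and using the first inequality in (3.6), we obtain

$$(p-n)\sum_i\kappa_i\partial_ih\,d_i^2\le d^{\mathrm T}Ad\le(p+n)\sum_i\kappa_i\partial_ih\,d_i^2 .$$

It remains to cross the finitely many hyperplanes on which some $w_i$ vanishes. Where $w_i(x_i)\ne0$, we have $\partial_iG=q_i^h\exp(p\int^{x_i}\kappa_i)$. This expression is continuous everywhere, so $G$ is $C^1$ by the mean value theorem.

For $p\ge n$, along a segment contained in none of these hyperplanes, $G$ has nonnegative second derivative except at finitely many points. It is therefore convex on that segment, and by continuity on every segment. The same argument gives concavity for $p\le-n$. □

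**COROLLARY 3.1.** *For polynomials with rational coefficients and a box with rational or infinite endpoints, it is decidable whether the conditions of Theorem 3.1 hold. They always hold if every $h\in\mathcal H$ has degree at most two in each variable.*

*Proof.* Condition (d) is a first-order sentence over the reals, so Tarski's decision procedure [9] applies.

In the second case, $w_i$ has degree at most one and does not change sign, so it has no zero in $U_i$. The function $\ell=\partial_ih(\cdot,x')$ is affine and nonnegative on $U_i$. If the $\delta$-neighbourhood of $K$ lies in $U_i$, then $\delta|\ell'|\le\ell(\tilde r)$ for $\tilde r\in K$. Hence $\ell(r)\le(1+|K|/\delta)\ell(\tilde r)$ on $K$, and (3.2) follows. □

**REMARK 3.1.** The degree two cannot be raised. The polynomial $x_1^3+x_1x_2+x_2$ has positive partial derivatives on $(-1,1)\times(0,1)$. But $w_1=1$ and $q_1=3x_1^2+x_2$, so (3.2) fails as $x_2\to0$.

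## 4. Equivalence to Concave Minimization, Reverse Convex Programming or D.C. Programming

Put $g_0=f$, and suppose there are signs $\varepsilon_j=\pm1$ such that every $\varepsilon_jg_j$ is increasing. For a separable homeomorphism $s$ with inverse $t$, consider

$$\min f(t(y))\quad\text{s.t. } g_j(t(y))\le b_j,\ j=1,\dots,m,\quad y\in s(X). \tag{4.1}$$

**THEOREM 4.1.** *Let $X$ be a compact box. Suppose that the functions $\varepsilon_jg_j$ are strictly increasing and satisfy Theorem 2.2*(b)*, or that they are increasing polynomials satisfying Theorem 3.1*(d) *on an open box containing $X$. Let $s$ be the convexifying map given by that theorem. Then $s$ maps the local and global solutions of* (1.1) *onto those of* (4.1)*, and* (4.1) *is*

(1) *a concave minimization problem if $\varepsilon_0=-1$ and $\varepsilon_1=\dots=\varepsilon_m=1$;*

(2) *a reverse convex problem if $\varepsilon_0=1$ and $\varepsilon_1=\dots=\varepsilon_m=-1$;*

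(3) *a canonical D.C. problem in the sense of* [12]*, that is, one with a convex objective and with each constraint function convex or concave, whenever $\varepsilon_0=1$.*

*Proof.* The map $s$ is a homeomorphism between the feasible sets that preserves objective values. The set $s(X)$ is a box, and each $\varepsilon_jg_j\circ t$ is convex. □

## 5. Illustrative Examples

**EXAMPLE 5.1.** On $[-1,1]\times[0,1]$, let $g=2x_1+2x_2+x_2\min\{x_1,0\}$. Its slopes lie in $[1,3]$. It has a concave kink of varying size along $x_1=0$, so it is not weakly convex, and no substitution of the kind in Corollary 2.2 convexifies it.

The proof of Corollary 2.3 applies with $M=J=1$. Hence $g$ is convex in the variables

$$y_1=\begin{cases}1-e^{-x_1},&x_1\le0,\\ e^{-1}(1-e^{-x_1}),&x_1\ge0,\end{cases}\qquad y_2=1-e^{-x_2}.$$

**EXAMPLE 5.2.** Consider

$$\min\,-(x_1^3+x_2)\quad\text{s.t. } g(x)=x_1^3+\tfrac12x_1^4x_2+x_2\le b,\quad x\in[-1,1]^2 .$$

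The derivative $\partial_1g=x_1^2(3+2x_1x_2)$ vanishes on a segment through the interior, so the theorem of [12] does not apply. On the open square, $w_1=x_1^2$ and $w_2=1$, and (3.6) holds for $g$ and $x_1^3+x_2$ with $\kappa_1=\kappa_2=2$.

Take $p=2$ and pass to the closed square by continuity. The problem becomes a concave minimization problem in

$$y_1=\int_0^{x_1}r^2e^{-4r}dr,\qquad y_2=\tfrac14(1-e^{-4x_2}).$$

**EXAMPLE 5.3.** The reliability of a coherent system with $n\ge2$ independent components is an increasing multilinear polynomial $h$ on $(0,1)^n$. We show that the substitution

$$y_i=\int_{1/2}^{x_i}\Big(\frac{1-r}{r}\Big)^pdr$$

convexifies all increasing multilinear polynomials on $(0,1)^n$ if and only if $p\ge n-1$.

Put $m_i=x_i(1-x_i)$. The matrix (3.7) has diagonal entries $p\,\partial_ih/m_i$. Since $\partial_ih$ is affine and nonnegative in $x_j\in(0,1)$, we have $|\partial_i\partial_jh|\le\partial_ih/m_j$. By symmetry, $(\partial_i\partial_jh)^2\le\partial_ih\,\partial_jh/(m_im_j)$. Summing over pairs as before gives

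$$d^{\mathrm T}Ad\ge(p-n+1)\sum_i\partial_ih\,d_i^2/m_i .$$

Conversely, take the parallel system $h=1-\prod(1-x_i)$, with $x=(r,\dots,r)$ and $d=(1,\dots,1)$. Then $d^{\mathrm T}Ad=n(1-r)^{n-2}(p/r-n+1)$. Letting $r\to1$ forces $p\ge n-1$.

## 6. Conclusions

On a compact box, the convexifiability of strictly increasing functions, in the sense of Definition 2.2, is decided by slope bounds and one inequality between function values in edge coordinates. The criterion admits concave creases orthogonal to the axes, and it shows that no modulus of continuity of the gradient weaker than Lipschitz is sufficient. For increasing polynomials on an open box, a condition along coordinate lines decides both convexification and concavification. Transformations that mix the variables, and nonsmooth range transformations, are not covered by these results.
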